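# A Greedy Student Needs Luck: Step-Wise Optimal Weights Cap the Convergence Rate of Self-Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-distillation refits a model to a weighted combination of its own predictions and the ground-truth targets. For kernel ridge regression, Borup and Andersen (2021) found the weight that minimizes the validation error of each step, and proposed applying it repeatedly. We determine the best convergence rate of this algorithm for any fixed number of steps, assuming random inputs, Gaussian noise, a smooth target and kernel eigenvalues of order $j^{-b}$. With a deterministic penalty the rate is $n^{-1+1/(4b+1)}$, and the first student already attains it. When the penalty may depend on the data and at least four models are fitted, the rate is itself random. It stays the same with probability tending to one half, and otherwise improves to $n^{-1+1/(6b)}$. In both cases, three fits with the fixed weights $3/2$ and $3$ are better by a power of $n$. The proofs rest on an explicit limit for the algorithm: odd steps return to the teacher, while even steps follow Boole's map $k\mapsto k-\delta/k$ with a Gaussian parameter $\delta$.

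## 1 Introduction

In knowledge distillation a student model learns from the predictions of a teacher (Hinton et al., 2015). If both have the same architecture, the student can serve as the next teacher, and such chains often generalize better than their first member (Furlanello et al., 2018). Every link of the chain has a weight that balances the ground-truth targets against the previous predictions.

Borup and Andersen (2021) give an inexpensive way to choose these weights for kernel ridge regression. With the earlier weights held fixed, the validation error is quadratic in the current one. Their Theorem 4.4 gives its minimizer over the real line, and their Algorithm 1 applies that formula at every step. We call this the *step-wise algorithm*. The theorem guarantees that each step is optimal given the past. It leaves open how much the chain as a whole can achieve.

Saturation gives a scale on which to answer this. Under eigenvalue decay $j^{-b}$, kernel ridge regression cannot converge faster than $n^{-1+1/(2b+1)}$, however smooth the target is (Li et al., 2023). The obstacle is its bias, which is linear in the penalty $\lambda$. Each distillation step supplies a parameter that could cancel one more power of $\lambda$, so one might expect each optimal step to improve the rate.

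We show that the step-wise algorithm gains one power of $\lambda$ and then discards it. Further progress requires the label noise to push the algorithm in a favorable direction, and even then it falls short of a fixed three-step schedule.

## 2 Related Work

Mobahi et al. (2020) show that self-distillation without ground-truth targets amplifies regularization, and Borup and Andersen (2021) add the weighted targets. Das and Sanghavi (2023) give conditions under which one step beats tuned ridge regression. Pareek et al. (2024) optimize all weights jointly and construct fixed designs where the gain is proportional to the dimension. In proportional asymptotics, Lecoiu et al. (2026) prove that suitably tuned self-distillation is optimal among spectral shrinkage estimators. The closest study of step-wise weights is Dang et al. (2026). They analyze one optimal step precisely and prove monotonicity for a recursive multi-step variant, which they contrast with the ground-truth-anchored scheme considered here. To our knowledge, convergence rates for the step-wise algorithm were not known.

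The saturation lower bound for kernel ridge regression is due to Li et al. (2023); see also Meunier et al. (2024). Li et al. (2024) treat analytic spectral algorithms, including iterated Tikhonov regularization. These results take a prescribed filter and a deterministic penalty, and average over the label noise. They do not cover the step-wise algorithm, whose filter depends on that noise.

We use the operator estimates of Caponnetto and De Vito (2007) and the sign-pattern bound of Warren (1968). The two-cycle found below is reminiscent of the one Akaike (1959) found for steepest descent with exact line search. The ergodic theory of Boole's map is due to Adler and Weiss (1973).

**Our Contributions.** For any fixed number of steps we prove that

- the risks of the step-wise algorithm are described, with exact leading constants, by an orbit of Boole's map,
- with a deterministic penalty, no step improves on the rate of the first student,
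- with the best data-dependent penalty, the rate takes one of two explicit values according to the sign of one noise statistic, and an observable rule attains both,
- jointly chosen weights improve the rate at every step, and beat both values after three fits.

Each lower bound has a matching upper bound. Proofs are collected in Appendix A.

**Notation.** For events $E_n$, we write "$X_n\asymp_{\mathbb P}a_n$ on $E_n$" if for every $\epsilon>0$ there is a $C$ such that $\limsup_n\mathbb P(E_n\cap\{X_n/a_n\notin[1/C,C]\})\le\epsilon$. We omit $E_n$ when it is the whole space. The one-sided versions are $O_{\mathbb P}$ and $\Omega_{\mathbb P}$. Constants $c,C$ may depend on the regression problem and the number of steps, but not on $n$, $\lambda$ or the weights.

## 3 Problem Setup

Let $y=f^*(x)+\varepsilon$, where $x\sim\rho$ and $\varepsilon\sim N(0,\sigma^2)$ are independent and $\sigma>0$. We observe $n$ training pairs $(x_i,y_i)$ and $m\ge cn$ validation pairs $(\tilde x_i,\tilde y_i)$, all independent. The kernel satisfies $\kappa(x,x)\le1$ and has a separable reproducing kernel Hilbert space $\mathcal H$, with feature map $\varphi(x)=\kappa(x,\cdot)$.

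Let $\Sigma=\mathbb E[\varphi(x)\otimes\varphi(x)]$. The $L^2(\rho)$ inner product is $\langle f,g\rangle=\langle f,\Sigma g\rangle_{\mathcal H}$, and the risk is $R(f)=\|f-f^*\|^2$. We assume the following throughout.

- **(A1)** $\Sigma$ is injective, with eigenvalues $\mu_j\asymp j^{-b}$ for some $b>1$.
- **(A2)** $f^*\in\Sigma^3\mathcal H$, and $f^*$ is neither zero nor an eigenfunction of $\Sigma$.

Put $\psi_i=\Sigma^{-i}f^*$ and define

$$h=\psi_2-\frac{\langle\psi_2,\psi_1\rangle}{\|\psi_1\|^2}\psi_1,\qquad Z=\frac1m\sum_{i=1}^m\tilde\varepsilon_i\psi_1(\tilde x_i)-\frac1n\sum_{i=1}^n\varepsilon_i\psi_1(x_i).$$

By (A2), $h\neq0$. Given the inputs, $Z$ is a centered Gaussian, and by the law of large numbers its variance is of order $1/n$. Hence $|Z|\asymp_{\mathbb P}n^{-1/2}$, and each sign of $Z$ has probability tending to $1/2$.

The relevant penalty scales are

$$\ell_i=n^{-b/(2ib+1)},\qquad\text{which satisfy}\qquad \ell_i^{2i}=n^{-1}\ell_i^{-1/b}=n^{-1+1/(2ib+1)}.$$

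### 3.1 Self-Distillation with Step-Wise Optimal Weights

The teacher $f^{(1)}$ is kernel ridge regression with penalty $\lambda>0$. For $t\geq2$ and $\alpha^{(t)}\in\mathbb R$, the model $f^{(t)}$ minimizes

$$\frac{\alpha^{(t)}}n\sum_{i=1}^n(f(x_i)-y_i)^2+\frac{1-\alpha^{(t)}}n\sum_{i=1}^n\big(f(x_i)-f^{(t-1)}(x_i)\big)^2+\lambda\|f\|_{\mathcal H}^2 .$$

This is the procedure of Borup and Andersen (2021), whose penalty equals our $n\lambda$. We follow them in counting the teacher as step one.

The step-wise algorithm successively picks the $\alpha^{\star(t)}\in\mathbb R$ that minimizes $\sum_i(\tilde y_i-f^{(t)}(\tilde x_i))^2$. If this sum does not depend on the weight, we set $\alpha^{\star(t)}=1$. Denote the resulting models by $f_\lambda^{\star(t)}$. Our lower bounds let the algorithm stop at its best step, so we study

$$R_\tau(\lambda)=\min_{t\le\tau}R\big(f_\lambda^{\star(t)}\big).$$

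The number $\tau$ is arbitrary, but fixed as $n\to\infty$.

## 4 Main Results

We first describe the trajectory of the algorithm. We then derive its rates for deterministic and tuned penalties, compare them with jointly chosen weights, and give an example.

### 4.1 The Trajectory of the Step-Wise Algorithm

The mechanism is easiest to see without noise and with identical training and validation inputs. Let $A$ be the ridge smoother and $e_t$ the error at step $t$. The algorithm takes $e_{t+1}$ to be the shortest vector on the line $e_1+\mathbb R Ae_t$. Thus $e_2\perp Ae_1$. Since $A$ is symmetric, also $e_1\perp Ae_2$, and therefore $e_3=e_1$. The third model is the teacher again.

Noise perturbs this cycle in a way that can be computed. Define

$$\delta=\delta(\lambda)=\frac{Z}{\lambda^3\|h\|^2},\qquad k_1=1,\qquad k_{j+1}=k_j-\frac{\delta}{k_j}.\tag{1}$$

**Theorem 4.1.** *Let $\lambda=\lambda_n$ be deterministic, with $\lambda\to0$ and $\lambda/\ell_2\to\infty$. For every fixed $j\ge1$,*

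$$R\big(f_\lambda^{\star(2j-1)}\big)=(1+o_{\mathbb P}(1))\,\lambda^2\|\psi_1\|^2,\qquad R\big(f_\lambda^{\star(2j)}\big)=(1+o_{\mathbb P}(1))\,\lambda^4k_j^2\|h\|^2,$$

*and $\alpha^{\star(2j)}\to2$ in probability.*

Every odd step therefore has the risk of the teacher. The even steps have three regimes.

- **$\lambda\gg n^{-1/6}$.** Here $\delta\to0$, so every even step has the risk of step two.
- **$\lambda\asymp n^{-1/6}$.** Here $\delta$ is of order one. If $\delta<0$, then $k_j^2\ge1+2(j-1)|\delta|$ and the even steps deteriorate steadily. If $\delta>0$, then $k_j/\sqrt\delta$ is an orbit of Boole's map $z\mapsto z-1/z$. This map is conservative and ergodic for Lebesgue measure (Adler and Weiss, 1973), so $(k_j)$ is dense in $\mathbb R$ for almost every $\delta>0$.
- **$\ell_2\ll\lambda\ll n^{-1/6}$.** Here $|\delta|\to\infty$ and $k_j\sim-\delta$ for $j\ge2$. The even steps after step two have risk of order $1/(n\lambda^2)$.

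For example, take $\lambda=\ell_2\log n$. Step two then beats the optimal ridge rate by a power of $n$, while every later step misses that rate by a power of $n$.

### 4.2 Saturation with a Deterministic Penalty

The next result covers all deterministic penalties, including those that vanish arbitrarily fast or diverge.

**Theorem 4.2.** *For every $\tau\ge2$ and every deterministic sequence $\lambda_n>0$,*

$$R_\tau(\lambda_n)=\Omega_{\mathbb P}\big(n^{-1+\frac1{4b+1}}\big).$$

*Step two with $\lambda=\ell_2$ attains this rate.*

The first optimal weight thus overcomes the saturation of ridge regression, and the later weights add nothing to the rate.

### 4.3 A Random Rate with a Tuned Penalty

By (1), $k_2=1-\delta$. The leading error of step four vanishes if the penalty makes $\delta=1$. A deterministic penalty is unlikely to come close to this, but a tuned penalty achieves it whenever $Z>0$.

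**Theorem 4.3.** *For every $\tau\ge4$,*

$$\inf_{\lambda>0}R_\tau(\lambda)\asymp_{\mathbb P}\begin{cases}n^{-1+\frac1{4b+1}}&\text{on }\{Z<0\},\\[2pt] n^{-1+\frac1{6b}}&\text{on }\{Z>0\}.\end{cases}$$

*The following rule attains both rates. If $\alpha^{\star(3)}=0$ for some $\lambda\in[n^{-1/5},1]$, return $f_\lambda^{\star(4)}$ for any such $\lambda$. Otherwise return $f^{\star(2)}_{\ell_2}$. For $\tau\in\{2,3\}$, the infimum has the first rate on both events.*

The lower bounds hold even for an oracle that knows $f^*$ and selects the penalty and the stopping time. The rule uses only the data and $b$.

The exponent $1/(6b)$ arises because noise can move the algorithm off its two-cycle only when $\lambda\lesssim n^{-1/6}$. At such penalties the variance is already of order at least $n^{-1+1/(6b)}$.

### 4.4 Jointly Chosen Weights

For comparison, we determine what any choice of weights can achieve.

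**Theorem 4.4.** *Let $\tau\geq2$ and $f^*\in\Sigma^\tau\mathcal H$. The choice*

$$\lambda=\ell_\tau,\qquad\alpha^{(t)}=\frac{\tau}{\tau+1-t}\quad(2\le t\le\tau)$$

*gives $R(f^{(\tau)})=O_{\mathbb P}(n^{-1+1/(2\tau b+1)})$. If $f^*$ has non-zero components in at least $\tau$ eigenspaces of $\Sigma$, then*

$$\inf_{\lambda>0}\ \inf_{\alpha^{(2)},\dots,\alpha^{(\tau)}\in\mathbb R}R\big(f^{(\tau)}\big)\asymp_{\mathbb P}n^{-1+\frac1{2\tau b+1}}.$$

This schedule reproduces iterated Tikhonov regularization, whose upper rate is classical (see Li et al., 2024). The lower bound shows that data-dependent weights and penalties cannot improve on it.

For $\tau=3$ the weights are $3/2$ and $3$, and the upper bound needs only (A2). Since

$$\frac1{6b+1}<\frac1{6b}<\frac1{4b+1},$$

these three fits, which use no validation data, beat any fixed number of step-wise optimal fits by a power of $n$.

### 4.5 Illustrative Example

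Take $\kappa(x,x')=\min(x,x')$ with uniform inputs on $[0,1]$, so that $b=2$. Let $f^*(x)=\sum_{j=1}^3\sin((j-\frac12)\pi x)$, a sum of three eigenfunctions. The best rates are as follows.

| Procedure | Rate |
|---|---|
| Kernel ridge regression | $n^{-4/5}$ |
| Step-wise, deterministic penalty, $\tau\ge2$ | $n^{-8/9}$ |
| Step-wise, tuned penalty, $\tau\ge4$, $Z<0$ | $n^{-8/9}$ |
| Step-wise, tuned penalty, $\tau\ge4$, $Z>0$ | $n^{-11/12}$ |
| Three fits with weights $3/2$ and $3$ | $n^{-12/13}$ |

The sign of $Z$ also changes the shape of the trajectory. For $\delta=-0.3$, recursion (1) gives $1,\ 1.30,\ 1.53,\ 1.73,\ 1.90,\ 2.06$. For $\delta=0.3$, it gives $1,\ 0.70,\ 0.27,\ -0.83,\ -0.47,\ 0.16$.

## 5 Conclusion

We found the exact convergence rates of self-distillation with step-wise optimal weights for smooth targets. The first such weight improves the rate of kernel ridge regression. After that, the symmetry of the ridge smoother holds the algorithm near a two-cycle, and only label noise moves it away. Reaching the best rate available with three or more fits requires weights that are suboptimal at intermediate steps.

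### 5.1 Future Research Directions

Our results keep $\tau$ fixed and use one penalty for the whole chain. We do not know the rates when $\tau$ grows polynomially in $n$, or when the penalty is retuned at every step. It would also be useful to know how much is recovered by optimizing a few steps ahead.

## References

Adler, R. L. and Weiss, B. (1973). The ergodic infinite measure preserving transformation of Boole. *Israel J. Math.*, 16.

Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11.

Borup, K. and Andersen, L. N. (2021). Even your teacher needs guidance: Ground-truth targets dampen regularization imposed by self-distillation. *NeurIPS*. arXiv:2102.13088.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7.

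Dang, H., Patil, P., and Rinaldo, A. (2026). Optimal unconstrained self-distillation in ridge regression: Strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565.

Das, R. and Sanghavi, S. (2023). Understanding self-distillation in the presence of label noise. *ICML*.

Furlanello, T., Lipton, Z., Tschannen, M., Itti, L., and Anandkumar, A. (2018). Born again neural networks. *ICML*.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.

Hinton, G., Vinyals, O., and Dean, J. (2015). Distilling the knowledge in a neural network. arXiv:1503.02531.

Lecoiu, R., Mukherjee, D., and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Li, Y., Gan, W., Shi, Z., and Lin, Q. (2024). Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.

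Li, Y., Zhang, H., and Lin, Q. (2023). On the saturation effect of kernel ridge regression. *ICLR*.

Meunier, D., Shen, Z., Mollenhauer, M., Gretton, A., and Li, Z. (2024). Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.

Mobahi, H., Farajtabar, M., and Bartlett, P. L. (2020). Self-distillation amplifies regularization in Hilbert space. *NeurIPS*.

Pareek, D., Du, S. S., and Oh, S. (2024). Understanding the gains from repeated self-distillation. *NeurIPS*.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133.

## A Proofs

### A.1 Preliminaries

Let $\hat\Sigma$ and $\tilde\Sigma$ be the training and validation averages of $\varphi(x)\otimes\varphi(x)$. They define the empirical inner products $\langle\cdot,\cdot\rangle_{\rm tr}$ and $\langle\cdot,\cdot\rangle_{\rm va}$. Let $\zeta$ and $\tilde\zeta$ be the corresponding averages of $\varepsilon\varphi(x)$, so that $Z=\langle\tilde\zeta-\zeta,\psi_1\rangle_{\mathcal H}$. Write

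$$\Sigma_\lambda=\Sigma+\lambda I,\quad \hat\Sigma_\lambda=\hat\Sigma+\lambda I,\quad A=\hat\Sigma\hat\Sigma_\lambda^{-1},\quad U=I-A,\quad\nu=\hat\Sigma_\lambda^{-1}\zeta.$$

Put $\xi_t=1-\alpha^{(t)}$ and $e_t=f^*-f^{(t)}$. The first-order conditions give $f^{(1)}=Af^*+\nu$ and $f^{(t+1)}=(1-\xi_{t+1})f^{(1)}+\xi_{t+1}Af^{(t)}$. Therefore

$$e_1=Uf^*-\nu,\qquad e_{t+1}=e_1+\xi_{t+1}g_t,\qquad\text{where }g_t=Ae_t+\nu.\tag{2}$$

Up to a constant, the mean squared validation error of $f^*-e$ is $\|e\|_{\rm va}^2+2\langle\tilde\zeta,e\rangle_{\mathcal H}$. The step-wise weights thus satisfy

$$\langle e_{t+1},g_t\rangle_{\rm va}=-\langle\tilde\zeta,g_t\rangle_{\mathcal H}.\tag{3}$$

For arbitrary weights, define polynomials by $q_1=1$, $q_{t+1}(a)=1+\xi_{t+1}aq_t(a)$ and $\bar q_t(a)=(1-(1-a)q_t(a))/a$. Induction in (2) gives

$$e_t=q_t(A)Uf^*-\bar q_t(A)\nu=r(\hat\Sigma)f^*-s(\hat\Sigma)\zeta.\tag{4}$$

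Here $r(d)=uq_t(1-u)$ with $u=\lambda/(d+\lambda)$, and $s(d)=(1-r(d))/d$, extended continuously to $d=0$. Since $1-u=ud/\lambda$ and $1/u=1+d/\lambda$, for $t\le\tau$ we can write

$$r(d)=P(d)\,u^\tau,\qquad P\text{ a polynomial with }\deg P\le\tau-1,\ P(0)=1.\tag{5}$$

We use the norm $\|f\|_\lambda^2=\|f\|^2+\lambda\|f\|_{\mathcal H}^2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this norm when applied to functions. Sampling errors are measured by

$$\omega=\omega(\lambda)=\|\Sigma_\lambda^{-1/2}\zeta\|_{\mathcal H}+\|\Sigma_\lambda^{-1/2}\tilde\zeta\|_{\mathcal H}+\|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\|_{\rm HS}+\|\Sigma_\lambda^{-1/2}(\tilde\Sigma-\Sigma)\|_{\rm HS}.$$

**Lemma A.1.**

*(i) $\omega$ is non-increasing in $\lambda$, and $\mathbb E\,\omega(\lambda)^2\le Cn^{-1}\lambda^{-1/b}$.*

*(ii) $|\langle\zeta,g\rangle_{\mathcal H}|+|\langle\tilde\zeta,g\rangle_{\mathcal H}|\le\omega\|g\|_\lambda$. Any two of $\langle f,g\rangle$, $\langle f,g\rangle_{\rm tr}$ and $\langle f,g\rangle_{\rm va}$ differ by at most $\omega\lambda^{-1/2}\|f\|_\lambda\|g\|_\lambda$.*

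*(iii) Suppose $\lambda\le1$ and $\omega\le\sqrt\lambda/4$. Then $\frac34\Sigma_\lambda\preceq\hat\Sigma_\lambda\preceq\frac54\Sigma_\lambda$, the operators $A$ and $U$ have norm at most $2$ for $\|\cdot\|_\lambda$, and $\nu=O(\omega)$. If $f^*\in\Sigma^i\mathcal H$, then $U^if^*=O(\lambda^i+\omega)$. Moreover, $U\psi_1$ and $U\psi_2$ are $O(\lambda)$, and*

$$e_1=\lambda\psi_1+O(\lambda^2+\omega),\qquad Ue_1=\lambda^2\psi_2+O(\lambda^3+\omega).\tag{6}$$

*Proof.* (i) Monotonicity holds because $\Sigma_\lambda^{-1}$ decreases in $\lambda$. Each term of $\omega$ is the norm of an average of independent centered vectors. Their second moments are at most $\max(1,\sigma^2)\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\le C\lambda^{-1/b}$.

(ii) Apply Cauchy–Schwarz, using $\|f\|_\lambda=\|\Sigma_\lambda^{1/2}f\|_{\mathcal H}$ and $\|g\|_{\mathcal H}\le\lambda^{-1/2}\|g\|_\lambda$.

(iii) The operator inequality follows from (ii). The operators $A$ and $U$ are contractions for $\|\hat\Sigma_\lambda^{1/2}\cdot\|_{\mathcal H}$, which gives their norm bound. Also $\|\hat\Sigma_\lambda^{-1}g\|_\lambda\le2\|\Sigma_\lambda^{-1/2}g\|_{\mathcal H}$, which bounds $\nu$. Whenever $\psi_i\in\mathcal H$, the same inequality gives

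$$U\psi_{i-1}=U\hat\Sigma\psi_i+\lambda\hat\Sigma_\lambda^{-1}(\Sigma-\hat\Sigma)\psi_i=\lambda A\psi_i+O(\lambda\omega).$$

This bounds $U\psi_1$ and $U\psi_2$, and by induction $U^if^*=\lambda^iA^i\psi_i+O(\lambda\omega)$. For $i=1,2$ we have $A^i\psi_i=\psi_i+O(\lambda)$, and (6) follows. ∎

### A.2 Small Penalties

The following variance bound holds for all weights simultaneously, so it allows the weights to depend on the noise.

**Lemma A.2.** *Fix $\tau$ and $\eta>0$, and let $\ell=\ell(n)\in[n^{-1/2},n^{-\eta}]$ be deterministic. With probability tending to one, $R(f^{(t)})\ge c\,n^{-1}\ell^{-1/b}$ for all $t\le\tau$, all $\lambda\in(0,\ell]$ and all real weights.*

*Proof.* By Lemma A.1 and $b>1$, the event $\frac34\Sigma_\ell\preceq\hat\Sigma_\ell\preceq\frac54\Sigma_\ell$ has probability tending to one. It depends only on the training inputs, and we condition on inputs for which it holds.

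Let $d_1\ge d_2\ge\cdots$ be the positive eigenvalues of $\hat\Sigma$, with eigenfunctions $v_j$ orthonormal for $\langle\cdot,\cdot\rangle_{\rm tr}$. By (4),

$$f^{(t)}=\sum_jB_jz_jv_j,\qquad B_j=1-r(d_j),\qquad z_j=\frac1n\sum_iy_iv_j(x_i).$$

The $z_j$ are independent Gaussians of variance $\sigma^2/n$. By the min–max principle, $d_j\in[\mu_j/2,3\mu_j/2]$ whenever $\mu_j\ge\ell$.

*Step 1: many $B_j$ are bounded away from zero.* Consider the blocks $I_i=\{j:Q^iJ_0\le j<2Q^iJ_0\}$ for $0\le i\le\tau$, and put $J=2Q^\tau J_0$. By (A1), we can choose a large constant integer $Q$, and then $J_0=\lfloor c\ell^{-1/b}\rfloor$ with $c$ small, so that $\mu_J\ge2\ell$ and $d_j\ge3d_{j'}$ whenever $j\in I_i$, $j'\in I_{i+1}$. Since $\lambda\le\ell\le d_J$, the numbers $u_j=\lambda/(d_j+\lambda)$ then satisfy $u_{j'}\ge2u_j$.

As a function of $u$, $1-r$ is a polynomial of degree at most $\tau$ with value $1$ at $u=0$. Pick one index from each block and interpolate at the corresponding $u_j$. Each Lagrange basis polynomial is at most $2^\tau$ in absolute value at zero. Hence some picked index has $|B_j|\ge c_\tau:=2^{-\tau}/(\tau+1)$. The picks were arbitrary, so there is a whole block on which $|B_j|\ge c_\tau$.

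*Step 2: reduction to coordinates.* For $f\in W=\operatorname{span}(v_1,\dots,v_J)$ we have $\ell\|f\|_{\mathcal H}^2\le\|f\|_{\rm tr}^2$, and so

$$\|f\|^2\ge\tfrac45\|f\|_{\rm tr}^2-\tfrac15\ell\|f\|_{\mathcal H}^2\ge\tfrac35\|f\|_{\rm tr}^2.$$

Let $\sum_{j\le J}w_jv_j$ be the $L^2(\rho)$ projection of $f^*-\sum_{j>J}B_jz_jv_j$ onto $W$. Projecting $f^{(t)}-f^*$ gives

$$R(f^{(t)})\ge\tfrac35\sum_{j\le J}(B_jz_j-w_j)^2.\tag{7}$$

Condition also on $(z_j)_{j>J}$. By (5), $B_j$ and $w_j$ are now fixed functions of $\tau$ parameters, namely $\lambda$ and the free coefficients of $P$. After multiplication by the positive factor $\prod_j(d_j+\lambda)^\tau$, they are polynomials of degree at most $n\tau+1$.

*Step 3: the parameters cannot fit many $z_j$.* For each $j\le J$, cut the line at $47$ points $a_{j,i}$ into cells of probability $1/48$ for $z_j$. Each cell has length at least $\sigma/(48\sqrt n)$. When $B_j\ne0$, the cell containing $w_j/B_j$ is determined by the signs of $B_j$ and of $w_j-a_{j,i}B_j$.

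Warren's bound, in the form given by Goldberg and Jerrum (1995), states that $N\ge k$ real polynomials of degree at most $D$ in $k$ variables realize at most $(8eDN/k)^k$ sign vectors in $\{-,0,+\}^N$. Here $N=48J\le48n$, so there are at most $(Cn^2)^\tau$ sign vectors.

Fix one of them. Call $j$ *close* if $B_j\neq0$ and $z_j$ lies in the cell of $w_j/B_j$ or in an adjacent cell. These events are independent, and each has probability at most $1/16$. The probability that at least half of a block $I$ is close is at most $2^{|I|}16^{-|I|/2}\le2^{-J_0}$.

Since $J_0$ grows at least as a power of $n$, a union bound shows that, with probability tending to one, this happens for no block and no sign vector. For every parameter value, the block from Step 1 then contains at least $J_0/2$ indices with $|B_jz_j-w_j|\ge c_\tau\sigma/(48\sqrt n)$. Substituting into (7) finishes the proof. ∎

### A.3 Dynamics of the Step-Wise Algorithm

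This subsection is deterministic. We consider sequences of data sets and penalties with $n\to\infty$, and the weights are step-wise optimal.

**Lemma A.3.** *Suppose $\lambda\to0$, $\omega=o(\lambda)$ and $g_t=\lambda(\psi_1+o(1))$. Let $\gamma$ be any real sequence and put $p=e_1+\gamma g_t$. Then $\xi_{t+1}=\gamma+O((\|p\|_\lambda+\omega)/\lambda)$, and*

$$e_{t+1}=p-\frac{\langle p,\psi_1\rangle}{\|\psi_1\|^2}\psi_1+o(\|p\|_\lambda)+O(\omega).$$

*Proof.* We have $e_{t+1}=p+(\xi_{t+1}-\gamma)g_t$. By (3) and Lemma A.1(ii),

$$\xi_{t+1}-\gamma=-\frac{\langle p,g_t\rangle_{\rm va}+\langle\tilde\zeta,g_t\rangle_{\mathcal H}}{\|g_t\|_{\rm va}^2}=-\frac{\langle p,\psi_1\rangle+o(\|p\|_\lambda)+O(\omega)}{\lambda\|\psi_1\|^2(1+o(1))}.$$

Both claims follow. ∎

Let $\mathcal E_\tau$ be the set of real $\delta$ for which (1) reaches $k_j=0$ at some $j\le\tau/2$. Each $k_j$ is a rational function of $\delta$ that equals $1$ at $\delta=0$, so $\mathcal E_\tau$ is finite. It lies in $(0,\infty)$, because $k_j\ge1$ when $\delta\le0$. It is empty for $\tau\le3$.

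**Lemma A.4.** *Suppose $\lambda\to0$, $\omega=o(\lambda^2)$, and $\delta$ converges to a point of $[-\infty,\infty]\setminus\mathcal E_\tau$. Then $\liminf|k_j|>0$ for $j\le\tau/2$, and for all steps up to $\tau$,*

$$e_{2j-1}=\lambda(\psi_1+o(1)),\qquad e_{2j}=\lambda^2k_j(h+o(1)),\qquad\xi_{2j}\to-1.$$

*The same expansions hold with $g_t$ in place of $e_t$. If $\tau\ge3$, then also $\xi_2=-1+O(\lambda)$ and $\xi_3=\delta+o(1+|\delta|)$.*

*Proof.* By Lemma A.1(iii), $A\psi_1=\psi_1+O(\lambda)$, $Ah=h+O(\lambda)$ and $\nu=o(\lambda^2)$. So each expansion of $e_t$ implies the same one for $g_t$.

Put $K_1=1$ and $K_j=1+|\delta|$ for $j\ge2$. Since $|Z|\le\omega\|\psi_1\|_\lambda$, we have $\lambda K_j\to0$. Furthermore, $|k_j|\asymp K_j$ for $j\le\tau/2$. For a finite limit of $\delta$ this follows by continuity. For an infinite limit, (1) gives $k_j=-\delta+O(1)$ for $j\ge2$. In either case (1) also yields $k_{j+1}=O(K_{j+1})$.

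We prove by induction that

$$e_{2j-1}-e_1=\lambda^2\big((1-k_j)h+o(K_j)\big).\tag{8}$$

Together with (6), this gives the claim for odd steps. The case $j=1$ is trivial. Assume (8) for some $j\le\tau/2$, and write $t=2j-1$ and $w=e_t-e_1$.

*The even step.* By (2), (6) and (8),

$$p:=e_1-g_t=Ue_1-\nu-Aw=\lambda^2\big(\psi_2-(1-k_j)h+o(K_j)\big).$$

Apply Lemma A.3 with $\gamma=-1$. Removing the $\psi_1$-component maps $\psi_2$ to $h$ and fixes $h$. Hence $\xi_{t+1}=-1+O(\lambda K_j)$, and

$$e_{t+1}=\lambda^2\big(k_jh+o(K_j)\big)=\lambda^2k_j(h+o(1)).$$

*The odd step.* Applying (3) at two consecutive steps gives

$$\langle e_{t+2}-e_t,g_{t+1}\rangle_{\rm va}=\langle\tilde\zeta,g_t-g_{t+1}\rangle_{\mathcal H}+\big[\langle e_{t+1},g_t\rangle_{\rm va}-\langle e_t,g_{t+1}\rangle_{\rm va}\big].$$

By Lemma A.1(ii), replacing the validation inner product by the training one changes the bracket by $O(\omega\lambda^{-1/2}\cdot\lambda\cdot\lambda^2K_j)=o(\lambda^4K_j)$. The operator $A$ is symmetric for the training inner product, so the bracket then equals

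$$\langle e_{t+1}-e_t,\nu\rangle_{\rm tr}=\langle A(e_{t+1}-e_t),\zeta\rangle_{\mathcal H}=-\langle\zeta,g_t-g_{t+1}\rangle_{\mathcal H}.$$

Now $g_t-g_{t+1}=e_1-p-g_{t+1}=\lambda\psi_1+O(\lambda^2K_j)$. Using Lemma A.1(ii) once more,

$$\langle e_{t+2}-e_t,g_{t+1}\rangle_{\rm va}=\lambda Z+o(\lambda^4K_j)=\lambda^4\|h\|^2\big(\delta+o(K_j)\big).$$

On the other hand, $e_{t+2}-e_t=\xi_{t+2}g_{t+1}-w$, so the left side equals

$$\lambda^4\|h\|^2\big(\xi_{t+2}k_j^2(1+o(1))-(1-k_j)k_j+o(K_j^2)\big).$$

Equating the two expressions and dividing by $k_j$ gives

$$\xi_{t+2}k_j=1-k_j+\frac\delta{k_j}+o(K_{j+1})=1-k_{j+1}+o(K_{j+1}).$$

Since $e_{t+2}-e_1=\xi_{t+2}g_{t+1}=\lambda^2\xi_{t+2}k_j(h+o(1))$, this proves (8) for $j+1$. The formulas for $\xi_2$ and $\xi_3$ are the case $j=1$. ∎

**Lemma A.5.** *Suppose $\lambda\to\lambda_\infty\in(0,\infty]$ and $\omega(1)\to0$. Then each $\|e_t\|$ has a positive limit, and $\xi_3/\lambda\to0$.*

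*Proof.* Here $\zeta,\tilde\zeta\to0$ in $\mathcal H$, and $\hat\Sigma,\tilde\Sigma\to\Sigma$ in operator norm. Put $U_\infty=(I+\Sigma/\lambda_\infty)^{-1}$ and $G=\Sigma U_\infty$. Then $\lambda A\to G$, $\lambda\nu\to0$, and $e_1\to\bar e_1:=U_\infty f^*$ in $\mathcal H$. The operator $G$ is injective, is symmetric for $\langle\cdot,\cdot\rangle$, and has the same eigenspaces as $\Sigma$.

If $e_t\to\bar e_t\ne0$ in $\mathcal H$, then (2) and (3) give

$$\frac{\xi_{t+1}}\lambda\to-\frac{\langle\bar e_1,G\bar e_t\rangle}{\|G\bar e_t\|^2},\qquad e_{t+1}\to\bar e_{t+1}:=\bar e_1-\frac{\langle\bar e_1,G\bar e_t\rangle}{\|G\bar e_t\|^2}G\bar e_t.$$

By (A2), $\bar e_1$ is non-zero and is not an eigenvector of $G$, so $\bar e_2\neq0$. Also $\langle\bar e_1,G\bar e_2\rangle=\langle G\bar e_1,\bar e_2\rangle=0$. Thus $\xi_3/\lambda\to0$ and $\bar e_3=\bar e_1$. The limits therefore alternate between $\bar e_1$ and $\bar e_2$. ∎

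Let $\mathcal G_L=\{\omega(\ell_2)\le L\ell_2^2\}$. By Lemma A.1(i), $\mathbb P(\mathcal G_L)\ge1-C/L^2$. On $\mathcal G_L$, monotonicity of $\omega$ gives $\omega(1)\to0$, and $\omega(\lambda)=o(\lambda^2)$ whenever $\lambda/\ell_2\to\infty$.

**Lemma A.6.** *Fix $L$ and a closed set $F\subseteq[-\infty,\infty]$ disjoint from $\mathcal E_\tau$. There is an $M\ge1$ such that $R_\tau(\lambda)\ge\ell_2^4$ for all $n\ge M$, all data in $\mathcal G_L$, and all $\lambda\ge M\ell_2$ with $\delta(\lambda)\in F$.*

*Proof.* Otherwise there is a sequence of counterexamples with $n\to\infty$ and $\lambda/\ell_2\to\infty$. Pass to a subsequence on which $\lambda$ converges in $[0,\infty]$ and $\delta$ converges in $F$. If $\lambda\to0$, Lemma A.4 gives $\liminf R_\tau(\lambda)/\lambda^4>0$. If not, Lemma A.5 gives $\liminf R_\tau(\lambda)>0$. Both contradict $R_\tau(\lambda)<\ell_2^4$. ∎

The same subsequence argument shows that the expansions above hold uniformly over data in $\mathcal G_L$ with $\delta\in F$. We use this below.

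### A.4 Proofs of the Theorems

For deterministic $\lambda$, the variable $\delta$ is a centered Gaussian given the inputs. Whatever its variance, it is either identically zero or has density at most $1/|z|$ at each $z\ne0$. Remove small open intervals around the finitely many points of $\mathcal E_\tau\subset(0,\infty)$. For each $\epsilon>0$, this gives a closed set $F_\epsilon\subseteq[-\infty,\infty]$ disjoint from $\mathcal E_\tau$ such that

$$\mathbb P(\delta(\lambda)\notin F_\epsilon)\le\epsilon\quad\text{for all $n$ and all deterministic }\lambda.\tag{9}$$

**Proof of Theorem 4.1.** Take $\tau=2j$. The conclusions of Lemma A.4 hold uniformly on $\mathcal G_L\cap\{\delta\in F_\epsilon\}$, and they imply the stated formulas because $\|\cdot\|\le\|\cdot\|_\lambda$. By (9), this event has probability at least $1-\epsilon-C/L^2$, where $\epsilon$ and $L$ are arbitrary. ∎

**Proof of Theorem 4.2.** Take $M$ from Lemma A.6 with $F=F_\epsilon$. For large $n$ with $\lambda_n\ge M\ell_2$, we get $R_\tau(\lambda_n)\ge\ell_2^4$ with probability at least $1-\epsilon-C/L^2$. For the remaining $n$, Lemma A.2 with $\ell=M\ell_2$ gives $R_\tau(\lambda_n)\ge cM^{-1/b}\ell_2^4$ with probability tending to one.

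For the upper bound, let $\lambda=\ell_2$ and work on $\mathcal G_L$, where $\omega=O(\lambda^2)$. By (6), $e_1-g_1=Ue_1-\nu=O(\lambda^2)$, and so $g_1=\lambda(\psi_1+o(1))$. Lemma A.3 with $\gamma=-1$ gives $e_2=O(\lambda^2)$. ∎

**Proof of Theorem 4.3.**

*Lower bounds.* On $\{Z<0\}$, every $\delta(\lambda)$ lies in $F=[-\infty,0]$. Lemma A.6 covers all $\lambda\ge M\ell_2$, and Lemma A.2 covers all smaller $\lambda$. This gives the first rate as a lower bound. For $\tau\le3$, the same argument works with $F=[-\infty,\infty]$ regardless of $Z$, and Theorem 4.2 supplies the matching upper bound.

For the second rate, choose $\delta_0>0$ so that $F=[-\delta_0,\delta_0]$ misses $\mathcal E_\tau$. On $\mathcal G_L\cap\{|Z|\le Ln^{-1/2}\}$, we have $\delta(\lambda)\in F$ for all $\lambda\ge M'n^{-1/6}$, where $M'$ depends on $L$. Since $n^{-1/6}\gg\ell_2$, Lemma A.6 gives $R_\tau(\lambda)\ge\ell_2^4\ge n^{-1+1/(6b)}$ for these $\lambda$ and large $n$. Lemma A.2 with $\ell=M'n^{-1/6}$ gives a lower bound of order $n^{-1+1/(6b)}$ for all smaller $\lambda$.

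*The rule detects the sign of $Z$.* Work on $\mathcal G_L\cap\{L^{-1}\le\sqrt n|Z|\le L\}$, whose probability is arbitrarily close to one for large $L$ and $n$. Put $\lambda_0=(|Z|/\|h\|^2)^{1/3}$, which is of order $n^{-1/6}$ on this event. Call $\lambda\in[n^{-1/5},1]$ a *root* if $\xi_3(\lambda)=1$, that is, if $\alpha^{\star(3)}=0$.

Since $b>1$, we have $n^{-1/5}/\ell_2\to\infty$, so $\omega=o(\lambda^2)$ on this interval. Along any sequence of roots, Lemma A.5 forces $\lambda\to0$. Lemma A.4 with $\tau=3$ then gives $1=\delta+o(1+|\delta|)$, so $\delta\to1$. For large $n$ there is therefore no root when $Z<0$, and the rule attains the first rate by Theorem 4.2. When $Z>0$, every root lies in $[\lambda_0/2,2\lambda_0]$.

Suppose $Z>0$. For large $n$, Lemmas A.4 and A.1(ii) show that $\|g_1\|_{\rm va}$ and $\|g_2\|_{\rm va}$ are positive on $[\lambda_0/2,2\lambda_0]$. Hence $\xi_3$ is continuous there. Its values at the two endpoints tend to $8$ and $1/8$, so a root exists.

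*The risk at a root.* Write $\xi_2=-1-\theta$, where $\theta=O(\lambda)$ by Lemma A.4. Apply Lemma A.3 at $t=3$ with $\gamma=\xi_2$. Then $p$ is the step-four error of the schedule $(\xi_2,\xi_3,\xi_4)=(\gamma,1,\gamma)$. With $u=1-a$, the polynomial of this schedule factors as

$$q_4(a)=1+\gamma a+\gamma a^2+\gamma^2a^3=(1+\gamma a)(1+\gamma a^2)=(u-\theta a)\big(u(1+a)-\theta a^2\big).$$

The coefficients of $\bar q_4$ are bounded, so (4) and Lemma A.1(iii) give

$$\|p\|_\lambda\le C\big(\|U^3f^*\|_\lambda+|\theta|\,\|U^2f^*\|_\lambda+\theta^2\|Uf^*\|_\lambda+\omega\big)=O(\lambda^3+\omega).$$

Lemma A.3 now yields $R(f^{\star(4)}_\lambda)=O(\lambda^6+\omega(\lambda)^2)$. Here $\lambda^6=O(1/n)$. Also $\lambda\ge c_Ln^{-1/6}$ for a constant $c_L>0$, so Lemma A.1(i) gives

$$\omega(\lambda)^2\le\omega(c_Ln^{-1/6})^2=O_{\mathbb P}\big(n^{-1+1/(6b)}\big).\qquad∎$$

**Proof of Theorem 4.4.**

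*Upper bound.* The schedule has $\xi_{\tau+1-i}=-(\tau-i)/i$ for $1\le i<\tau$. The coefficient of $a^i$ in $q_\tau$ is therefore $\xi_\tau\cdots\xi_{\tau+1-i}=(-1)^i\binom{\tau-1}{i}$, so $q_\tau=(1-a)^{\tau-1}$. At $\lambda=\ell_\tau$ we have $\omega=O_{\mathbb P}(\ell_\tau^\tau)$. Then (4) and Lemma A.1(iii) give $e_\tau=U^\tau f^*-\bar q_\tau(A)\nu=O_{\mathbb P}(\ell_\tau^\tau)$.

*Lower bound.* Lemma A.2 covers $\lambda\le\ell_\tau$, so let $\lambda\ge\ell_\tau$. Let $|P|\ge1$ be the sum of the absolute coefficients of $P$ in (5). For $d\in(0,1]$,

$$|r(d)|\le|P|,\qquad|r'(d)|\le\frac{2\tau|P|}d,\qquad|s(d)|\le\min\Big(\frac{2|P|}d,\ \frac\tau\lambda+|P|\Big).$$

The last bound uses $s=(1-u^\tau)/d-u^\tau(P-1)/d$.

Fix an eigenpair $(\mu,\phi)$ of $\Sigma$ with $\|\phi\|_{\mathcal H}=1$. Treating $d\le\mu/2$ and $d>\mu/2$ separately, we obtain on $[0,1]$

$$|r(d)-r(\mu)|\le C|P|\,|d-\mu|,\qquad|s(d)|\le C|P|\big(1+|d-\mu|/\lambda\big).$$

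Both $\|(\hat\Sigma-\mu)\phi\|_{\mathcal H}$ and $\|\zeta\|_{\mathcal H}$ are $O_{\mathbb P}(n^{-1/2})$, and $\lambda\ge n^{-1/2}$. The spectral theorem and (4) therefore give

$$\big|\langle e_\tau,\phi\rangle_{\mathcal H}-r(\mu)\langle f^*,\phi\rangle_{\mathcal H}\big|\le|P|\,O_{\mathbb P}(n^{-1/2}),$$

uniformly in $\lambda\geq\ell_\tau$ and in the weights.

Apply this to $\tau$ eigenpairs with distinct eigenvalues and $\langle f^*,\phi\rangle_{\mathcal H}\ne0$. Since $\deg P<\tau$, equivalence of norms gives $|P(\mu)|\ge c|P|$ for one of them. For that pair, $|r(\mu)|\ge c|P|(\ell_\tau/2)^\tau$. Consequently

$$\|e_\tau\|\ge\sqrt\mu\,|\langle e_\tau,\phi\rangle_{\mathcal H}|\ge|P|\big(c\,\ell_\tau^\tau-O_{\mathbb P}(n^{-1/2})\big).$$

As $\ell_\tau^\tau\gg n^{-1/2}$ and $|P|\geq1$, the risk is $\Omega_{\mathbb P}(\ell_\tau^{2\tau})$, uniformly in the penalty and the weights. ∎
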